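# On the Third-Order Asymptotics of Indirect Quadratic Lossy Source Coding with Gaussian-Type Observations and Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the third-order asymptotics of indirect lossy source coding under squared error, at a fixed excess-distortion probability, for a class of continuous-alphabet sources. The hidden source is $S=\varphi(X)+W$, where $X$ is observed. The noise $W$ may depend on $X$; it has zero conditional mean and a bounded conditional sixth moment. The estimate $\varphi(X)$ is Gaussian or, more generally, has Gaussian tails and a Gaussian component whose variance exceeds the allowed quantization error. The reconstruction alphabet is the real line. At blocklength $k$, the logarithm of the minimum codebook size equals the usual Gaussian approximation plus $\frac12\log k-\Delta_k$. We bound $\Delta_k$ from both sides by the Fourier energy, below an explicit cutoff of order $\sqrt{\log k}$, of a generalized function built from the second derivative of the conditional noise variance. Within this class, the dispersion formula known for finite alphabets always holds. The accompanying $O(\log k)$ remainder can fail, and we give a necessary and sufficient condition for it. If the conditional noise variance has bounded variation and at least one jump, the third-order term is $-(\Gamma+o(1))(\log k)^{3/2}$ with an explicit $\Gamma>0$. If $W$ is independent of $X$, as for jointly Gaussian sources, it is $\frac12\log k+O(1)$.

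## I. Introduction

This paper concerns a memoryless pair $(S,X)$ in which the encoder sees $X$ and the decoder reconstructs $S$. Let $M^\star(k,d_s,\epsilon)$ be the smallest number of codewords of length $k$ for which the distortion exceeds $d_s$ with probability at most $\epsilon$. For finite alphabets, and under regularity conditions, Kostina and Verdú [1] proved that

$$
\log M^\star(k,d_s,\epsilon)=kR_{S,X}(d_s)+\sqrt{k\tilde{\mathcal V}(d_s)}\,Q^{-1}(\epsilon)+O(\log k).\tag{1}
$$

Yang and Yuan [2] obtained the achievability half of (1) for continuous alphabets and squared error. In their model $S=\varphi(X)+W$, the function $\varphi$ and the reconstruction alphabet are bounded, and $W$ is independent of $X$ with $\mathbb E[W^3]=0$. They conjectured a similar result for jointly Gaussian sources and proposed relaxing the source model. This raises two questions:

(i) Does (1) hold when the alphabets are continuous and the noise depends on the observation?

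(ii) If not, what replaces it?

We answer both when $\varphi(X)$ is Gaussian, and more generally for the class specified in Section II. The first two terms of (1) are correct throughout this class, but the remainder is not. For example, let $X$ and $G$ be independent standard Gaussian variables and let $S=X+1\{X>0\}G$. For every $d_s\in(\frac12,\frac32)$ and $\epsilon\in(0,1)$, we show that

$$
\log M^\star=kR_{S,X}(d_s)+\sqrt{k\tilde{\mathcal V}(d_s)}\,Q^{-1}(\epsilon)-(\Gamma+o(1))(\log k)^{3/2}\tag{2}
$$

with an explicit $\Gamma>0$. Optimal codes thus beat the Gaussian approximation by more than any polynomial factor in the codebook size.

The mechanism can be described informally. Given the observation, the variance of the distortion depends on how much quantization error falls on the noisy letters. The encoder wants this variance small when it expects to meet the target, and large when it does not. A ripple of relative size $s$ and frequency $\xi$ in the density that the codebook is matched to costs about $ks^2$ nats, and it changes the local quantization error by about $s\xi^2$. High frequencies are therefore a cheap way to move error across a jump in the noise level. They are limited by the requirement that the codeword distribution be nonnegative, which stops them at order $\sqrt{\log k}$.

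### A. Related Works

Indirect source coding goes back to Dobrushin and Tsybakov [3]. Under mean squared error, Wolf and Ziv [4] showed that it reduces exactly to compressing $\mathbb E[S|X]$. Under the excess-distortion criterion, the dispersion of direct lossy coding was found in [5], [6]. The finite-alphabet indirect problem was solved to second order in [1], and its version with observed source reconstruction in [7]. For direct coding, the third-order term is now known to be $\frac12\log k+O(1)$ for discrete sources [8] and for the Gaussian source [9].

Remainders larger than $\log k$ are known in channel coding. They occur for exotic channels with zero dispersion [10] and for a specially constructed channel with infinitely many inputs [11, Proposition A.2]. In (2) the observation is Gaussian and the dispersion is positive. We know of no earlier source coding expansion of this form.

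Several ideas that we use come from elsewhere. Choosing a small or large variance according to whether one is ahead is the timid/bold principle of Wagner, Shende and Altuğ [12]. Test channels that adapt to the source sequence appear at second order in [13], [14]. Hermite perturbations of a Gaussian mixing density were used for statistical lower bounds by Kim [15] and by Polyanskiy and Wu [16].

Section II sets up the model, and Section III states the results. Section IV proves and discusses Theorem 1, and Section V concludes. The appendices contain the proofs of the lemmas and of Theorem 2.

## II. Preliminaries

Logarithms are natural. We write $\phi_u$ for the centered Gaussian density with variance $u$, $\phi=\phi_1$, and $\Phi=1-Q$ for the standard Gaussian distribution function. The Fourier transform is $\hat g(\xi)=\int g(t)e^{-i\xi t}dt$, and $\|\cdot\|_q$ refers to Lebesgue measure.

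Let $X$ take values in a standard Borel space, and let

$$
S=T+W,\qquad T=\varphi(X),\qquad \sigma_w^2=\mathbb E[W^2],\qquad D=d_s-\sigma_w^2>0 .
$$

We write $t=\varphi(x)$, $t_i=\varphi(x_i)$ and $m_j(x)=\mathbb E[W^j|X=x]$. We make three assumptions.

**(A1)** $m_1\equiv0$, $\sigma_w^2>0$, and $m_6$ is bounded.

**(A2)** $T$ has density $p=p_\star*\phi_D$, where $p_\star$ is the convolution of a probability measure with $\phi_{D_0}$ for some $D_0>0$.

**(A3)** For some $\sigma^2\in(D,\infty)$, $\log p_\star(z)\sim-z^2/(2(\sigma^2-D))$ as $|z|\to\infty$.

If $T$ is Gaussian with variance $\sigma^2$, then (A2) and (A3) hold on the whole nontrivial range $0<D<\sigma^2$. They also hold for every finite Gaussian mixture when $D$ is below the smallest component variance. In that case $\sigma^2$ is the largest component variance.

### A. $(k,M,d_s,\epsilon)$ Code

**Definition 1.** A $(k,M,d_s,\epsilon)$ code consists of an encoder $\mathsf f:\mathcal X^k\to\{1,\dots,M\}$ and a decoder $\mathsf g:\{1,\dots,M\}\to\mathbb R^k$ such that $Z^k=\mathsf g(\mathsf f(X^k))$ satisfies $\mathbb P[\sum_i(S_i-Z_i)^2>kd_s]\le\epsilon$. Here the pairs $(S_i,X_i)$ are i.i.d. The least such $M$ is $M^\star(k,d_s,\epsilon)$.

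### B. Rate-Distortion Function and Distortion-Tilted Information

The surrogate distortion is $(t-z)^2+m_2(x)$. By (A2), the Shannon lower bound is tight near $d_s$, so

$$
R=R_{S,X}(d_s)=-\mathbb E[\log p(T)]-\tfrac12\log(2\pi eD),\qquad \lambda=-R'_{S,X}(d_s)=\frac1{2D}.
$$

The optimal reproduction $Z^\star$ has density $p_\star$. Given $Z^\star=z$, the law of $X$ is

$$
P_z(dx)=\frac{\phi_D(t-z)}{p(t)}P_X(dx),
$$

and $\mathbb E_z$ denotes expectation under $P_z$. The distortion-tilted information and the conditional variance of the distortion are

$$
\jmath(x)=-\log p(t)-\tfrac12\log(2\pi eD)+\lambda(m_2(x)-\sigma_w^2),\tag{3}
$$

$$
v(x,z)=\mathrm{Var}[(S-z)^2|X=x]=4m_2(x)(t-z)^2+4m_3(x)(t-z)+m_4(x)-m_2(x)^2 .\tag{4}
$$

As in [1], [2], the dispersions are

$$
\mathcal V=\mathrm{Var}[\jmath(X)],\qquad V_1=\mathbb E[v(X,Z^\star)],\qquad \tilde{\mathcal V}=\tilde{\mathcal V}(d_s)=\mathcal V+\lambda^2V_1 .
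$$

We have $\mathcal V>0$ because $\log p(T)$ is unbounded while $m_2$ is bounded. We have $V_1>0$ because $\sigma_w^2>0$ and $Z^\star$ has a density given $X$.

### C. Spectral Energy and Cutoff

Define the bounded functions

$$
a_2(t)=\mathbb E[W^2|T=t],\qquad a_3(t)=\mathbb E[W^3|T=t],\qquad a_4(t)=\mathbb E\big[\mathrm{Var}[W^2|X]\,\big|\,T=t\big].
$$

With derivatives in the sense of distributions, let

$$
h=4D^2a_2''+4Da_3'+4Da_2+a_4 .\tag{5}
$$

Thus $|\langle h,g\rangle|\le C\sum_{j\le2}\|g^{(j)}\|_1$. Write $\mathsf Kg=g*\phi_D$. Moving the derivatives in (5) onto $\phi_D$ gives

$$
\mathbb E_z[v(X,z)]=\mathsf Kh(z),\qquad z\in\mathbb R.\tag{6}
$$

By Lemma 5 in Appendix A, $\sqrt p$ is a Schwartz function. Put $H=h\sqrt p$ and

$$
\mathcal E(\omega)=\frac1{2\pi}\int_{-\omega}^{\omega}|\hat H(\xi)|^2d\xi .\tag{7}
$$

Since $H=G_0+G_1'+G_2''$ with $G_j\in L^1\cap L^2$, we have

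$$
\hat H(\xi)=O(1+\xi^2),\qquad \mathcal E(\omega)=o(\omega^4)\quad(\omega\to\infty).\tag{8}
$$

Finally, with $y_\epsilon=Q^{-1}(\epsilon)$, define

$$
\omega_k=\sqrt{\frac{\log k}{2\sigma^2\,\theta\operatorname{artanh}\theta}},\qquad \theta=\sqrt{\frac{D}{2\sigma^2-D}},\tag{9}
$$

$$
\kappa=\frac{\lambda^2}{8V_1}\cdot\frac{\mathcal V+\lambda^2V_1y_\epsilon^2}{\tilde{\mathcal V}}>0 .\tag{10}
$$

## III. Main Results: Third-Order Asymptotics

**Theorem 1** (Third-Order Asymptotics)**.** *Assume (A1)–(A3), fix $0<\epsilon<1$, and define $\Delta_k$ by*

$$
\log M^\star(k,d_s,\epsilon)=kR+\sqrt{k\tilde{\mathcal V}}\,Q^{-1}(\epsilon)+\tfrac12\log k-\Delta_k .
$$

*For every $\delta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $k$,*

$$
(1-\delta)\,\kappa\,\mathcal E\big((1-\delta)\omega_k\big)-C\ \le\ \Delta_k\ \le\ (1+\delta)\,\kappa\,\mathcal E\big((1+\delta)\omega_k\big)+C .\tag{11}
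$$

*Proof.* See Section IV. ∎

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) Expansion (1) always holds with remainder $o(\log^2k)$.*

*(ii) It holds with remainder $O(\log k)$ if and only if $\mathcal E(\omega)=O(\omega^2)$ as $\omega\to\infty$.*

*(iii) It holds with remainder $\frac12\log k+O(1)$ if and only if $h$ is a function with $\mathbb E[h(T)^2]<\infty$.*

*Proof.* Use (8), (11), the monotonicity of $\mathcal E$, the fact that $\omega_{k+1}/\omega_k\to1$, and Plancherel's theorem. ∎

If $W$ is independent of $X$, then $h$ is constant and (iii) applies. For reconstruction of the hidden source, this confirms the Gaussian conjecture of [2] and supplies a converse. The next theorem evaluates $\Delta_k$ when the noise level is not smooth.

**Theorem 2** (Nonsmooth Noise Variance)**.** *Under the assumptions of Theorem 1:*

*(i) If $a_2$ has bounded variation, with jumps $J_j$ at points $u_j$, then $\Delta_k=(\Gamma+o(1))(\log k)^{3/2}$, where*

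$$
\Gamma=\frac{16\kappa D^4}{3\pi}\cdot\frac{\sum_jp(u_j)J_j^2}{(2\sigma^2\theta\operatorname{artanh}\theta)^{3/2}} .
$$

*(ii) Suppose $a_2$ and $a_3$ are Lipschitz and $\sqrt p\,a_2''$ is a finite signed measure. If $a_2'$ has jumps $J_j$ at points $u_j$, then*

$$
\Delta_k=\frac{16\kappa D^4}{\pi}\,\omega_k\sum_jp(u_j)J_j^2+o(\sqrt{\log k}).
$$

*(iii) Let $X=T$ and $G$ be independent standard Gaussian variables, let $0<\varkappa<2$, and let $W=G\sqrt{a_2(T)}$ with $a_2(t)=\sum_{j\ge0}2^{-j\varkappa}(1+\cos2^jt)$. Then $\Delta_k=\Theta((\log k)^{2-\varkappa})$.*

*Proof.* See Appendix E. ∎

Part (i) gives (2). Part (ii) covers, for instance, the case where $S$ is the unbiased random rounding of $T$ to an adjacent integer. Part (iii) shows that the exponent 2 in Corollary 1(i) cannot be lowered.

## IV. Proof of Theorem 1

### A. Preparations

Fix $\delta$, and write $L=\log k$ and $\mathcal E_\pm=\mathcal E((1\pm\delta)\omega_k)$. By (8), $\mathcal E_\pm=o(L^2)$. All statements are for sufficiently large $k$. Constants $c,C$ may depend on the source, $d_s$, $\epsilon$ and $\delta$. Dependence on a further parameter is shown by a subscript.

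The proof rests on two single-letter lemmas. The first supplies a perturbation of $p_\star$.

**Lemma 1.** *There are $\gamma>0$ and real functions $\eta=\eta_k$ with $\mathbb E[\eta(Z^\star)]=0$ and $\|\eta\|_\infty\le k^{1/2-\gamma}$ such that $f(t)=\mathbb E[\eta(Z^\star)|T=t]$ satisfies*

$$
\mathbb E[f(T)^2]\le\mathcal E_-+1,\qquad \mathbb E[\mathsf Kh(Z^\star)\eta(Z^\star)]=\mathcal E_-+O(1).\tag{12}
$$

*Moreover, for every fixed $g\in L^2(p)$,*

$$
(\mathbb E[g(T)f(T)])^2=o(\mathcal E_-)+O(1).\tag{13}
$$

The second bounds $\mathsf Kh$ at every reproduction letter.

**Lemma 2.** *There are $\gamma\in(0,\frac12)$ and real functions $f_\pm$, depending on $k$, such that*

$$
\mathsf Kf_-(z)\le\mathsf Kh(z)\le\mathsf Kf_+(z)\quad\text{for all }z\in\mathbb R,\tag{14}
$$

$$
\|f_\pm\|_\infty\le k^{1/2-\gamma},\qquad|\mathbb E[f_\pm(T)]-V_1|\le k^{-1/2},\qquad\mathbb E[f_\pm(T)^2]\le\mathcal E_++1 .\tag{15}
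$$

*Proof of Lemmas 1 and 2.* See Appendix C. ∎

Consider codebook sizes with

$$
\log M=kR+\sqrt{k\tilde{\mathcal V}}\,y_\epsilon+\tfrac12L-\Delta,\qquad|\Delta|\le L^2 .
$$

All estimates below are uniform in $\Delta$. Set $s_k=\lambda\sqrt{kV_1}$ and $\imath=\sum_i\log\frac{\phi_D(t_i-z_i)}{p(t_i)}$, and define

$$
\begin{aligned}
U&=\frac{\log M-\frac12L-\sum_i\jmath(x_i)}{s_k},&\tau^*&=-\frac{\lambda U}{2\sqrt{V_1}},\\
\ell&=\log M-\tfrac12L-\imath,&B&=\frac1{\sqrt k}\sum_i(v(x_i,z_i)-V_1).
\end{aligned}
$$

The quantities $U$ and $\tau^*$ depend on $x^k$ alone, while $\ell$ and $B$ also depend on $z^k$.

Let $\bar\pi(x^k,z^k)$ be the probability that $z^k$ meets the distortion constraint given $X^k=x^k$. By (3), the constraint reads

$$
\sum_i\big(W_i^2-m_2(x_i)+2(t_i-z_i)W_i\big)\le kd_s-\sum_i\big((t_i-z_i)^2+m_2(x_i)\big)=\frac{s_kU-\ell}{\lambda}.\tag{16}
$$

Given $x^k$, the summands on the left are independent and centered. Their variances are $v(x_i,z_i)$, and their third absolute moments are at most $C(1+|t_i-z_i|^3)$.

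Put $\varrho=(1+B/(V_1\sqrt k))^{1/2}$. If $\varrho\ge\frac12$ and $\sum_i|t_i-z_i|^3=O(k)$, the Berry–Esseen theorem gives

$$
\bar\pi+O(k^{-1/2})=\Phi\Big(\frac{s_kU-\ell}{s_k\varrho}\Big)=\Phi\Big(U+\frac1{s_k\varrho}\Big[\frac{2\tau^*}{1+\varrho}B-\ell\Big]\Big).\tag{17}
$$

The second equality is an algebraic identity. It shows that the encoder essentially seeks to maximize $\tau^*B-\ell$.

Let $\alpha_k=\phi(y_\epsilon)/\sqrt{k\tilde{\mathcal V}}$. The Berry–Esseen theorem for $\sum_i\jmath(X_i)$ gives

$$
\mathbb E[\Phi(U)]=\Phi\big(y_\epsilon-\Delta/\sqrt{k\tilde{\mathcal V}}\big)+O(k^{-1/2})=1-\epsilon-\alpha_k(\Delta+O(1)).\tag{18}
$$

Also, $U$ converges in law to a Gaussian variable with mean $y_\epsilon\sqrt{\tilde{\mathcal V}/(\lambda^2V_1)}$ and variance $\mathcal V/(\lambda^2V_1)$. As $u^2\phi(u)$ is bounded and continuous, a Gaussian integral yields

$$
\frac1{s_k}\mathbb E\big[\tfrac12\tau^{*2}\phi(U)\big]=(\kappa+o(1))\alpha_k .\tag{19}
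$$

Let $P_k(M)$ be the supremum of the success probability over codes with $M$ codewords. We will prove

$$
(1-\delta)\kappa\mathcal E_--C\ \le\ \frac{P_k(M)-\mathbb E[\Phi(U)]}{\alpha_k}\ \le\ (1+\delta)\kappa\mathcal E_++C .\tag{20}
$$

This implies the theorem. Indeed, for a large constant $C'$, (18) and (20) give $P_k(M)>1-\epsilon$ at $\Delta=(1-\delta)\kappa\mathcal E_--C'$ and $P_k(M)<1-\epsilon$ at $\Delta=(1+\delta)\kappa\mathcal E_++C'$. Rounding $M$ changes $\Delta$ by $o(1)$, and $P_k(M)$ is nondecreasing in $M$.

### B. Achievability

Fix a small $\beta>0$ and let $\mathcal T=\{j\beta:j\in\mathbb Z,\ |j|\le\beta^{-2}\}$. For each $\tau\in\mathcal T$, put $s=\tau/\sqrt k$ and draw $\lfloor M/|\mathcal T|\rfloor$ codewords independently, with i.i.d. letters of density

$$
p_\tau=(1+s\eta)p_\star .
$$

This is a probability density by Lemma 1. As in [1, Theorem 3], the encoder picks the codeword that maximizes $\bar\pi$.

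Define the probability kernel

$$
\Pi_t(dz)=\frac{\phi_D(t-z)p_\tau(z)\,dz}{(1+sf(t))p(t)},\qquad\Pi=\Pi_{t_1}\times\dots\times\Pi_{t_k},
$$

and the following functions of $x^k$:

$$
\ell_\tau=-\sum_i\log(1+sf(t_i)),\qquad B_\tau=\int B\,d\Pi,\qquad\mu_\tau=\frac1{\sqrt k}\int\ell\,d\Pi .
$$

We claim that, for each fixed $\tau$,

$$
\mathbb E\Big[(\ell_\tau-\tfrac12\tau^2\mathcal E_-)^++|B_\tau-\tau\mathcal E_-|+\mu_\tau^2\Big]=o(\mathcal E_-)+O(1).\tag{21}
$$

Since $\mathbb E[f(T)]=0$ and $|sf|=O(k^{-\gamma})$, (12) gives $0\le\mathbb E[\ell_\tau]\le\frac12\tau^2\mathcal E_-+O(1)$ and $\mathrm{Var}[\ell_\tau]=O(1+\mathcal E_-)$. This handles the first term.

Next let $g(x,z)$ be either $v(x,z)$ or $(t-z)^2$, and let $\bar g(x)=\mathbb E[g(X,Z^\star)|X=x]$. Then

$$
\int g(x,z)\Pi_t(dz)=\bar g(x)+\frac{s\,\mathrm{Cov}[g(X,Z^\star),\eta(Z^\star)|X=x]}{1+sf(t)} .
$$

By Lemma 5, this function is at most $C(1+t^2)$, and its expectation is

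$$
\mathbb E[\bar g(X)]+s\,\mathbb E[g(X,Z^\star)\eta(Z^\star)]-s\,\mathbb E[\bar g(X)f(T)]+O\big(s^2\|\eta\|_\infty\|f\|_{L^2(p)}\big).
$$

The last term is $o(k^{-1/2})$, and (13) controls the third. In the second term, the expectation is $\mathcal E_-+O(1)$ for $g=v$, by (6) and (12). It is $D\,\mathbb E[\eta(Z^\star)]=0$ for $g=(t-z)^2$. Finally,

$$
\ell=\lambda\sum_i\big((t_i-z_i)^2-D\big)+\sum_i\big(\log p(t_i)-\mathbb E[\log p(T)]\big)+O(\sqrt k)
$$

with a deterministic last term, and $B_\tau$ and $\mu_\tau$ have bounded variances. This proves (21).

Call $x^k$ *typical* if

- $\max_i|t_i|\le L$ and $\sum_i(1+|t_i|)^6\le2k\,\mathbb E[(1+|T|)^6]$, and
- $|U|,|\ell_\tau|,|B_\tau|,|\mu_\tau|\le L^3$ for all $\tau\in\mathcal T$.

By the Gaussian tail bound of Lemma 5 and the inequalities of Chebyshev and Bernstein, $X^k$ is typical with probability $1-O(1/k)$.

**Lemma 3.** *There is a constant $C_1$, independent of $\beta$, with the following property. Let $x^k$ be typical, $\tau\in\mathcal T$, $|u|\le\sqrt k$ and $n_\tau=1+|\mu_\tau|$. Then the set $\mathcal B(u)$ of all $z^k$ with*

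$$
|\ell-u|\le C_1,\qquad|B-B_\tau|\le C_1n_\tau,\qquad\sum_i|t_i-z_i|^3\le C_1k
$$

*satisfies $p_\tau^{\otimes k}(\mathcal B(u))\ge M^{-1}\exp(u-\ell_\tau-C_1n_\tau^2)$.*

*Proof.* See Appendix D. ∎

Fix a typical $x^k$, and let $\tau$ be a point of $\mathcal T$ nearest to $\tau^*$. For $j=0,\dots,\lceil L\rceil$, put

$$
u^{(j)}=\ell_\tau+C_1n_\tau^2+\log(2|\mathcal T|)+j .
$$

By Lemma 3, the codebook misses $\mathcal B(u^{(j)})$ with probability at most $\exp(-e^j)$. So, except with probability $e^{-k}$, it meets one of these sets, and the first index at which it does so has bounded mean.

For the resulting codeword, $U$, $\ell$ and $B$ are bounded by powers of $L$. Hence (17) gives

$$
\bar\pi=\Phi(U)+\frac{\phi(U)}{s_k}(\tau^*B-\ell)+O(k^{-1/2}).
$$

Average over the codebook and over $X^k$. Since $\phi(U)(1+|\tau^*|)$ is bounded, summing (21) over the finite set $\mathcal T$ controls the errors, although $\tau$ depends on $X^k$. We obtain

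$$
P_k(M)\ge\mathbb E[\Phi(U)]+\frac{\mathcal E_-}{s_k}\Big(\mathbb E\big[\phi(U)(\tau^*\tau-\tfrac12\tau^2)\big]-o(1)\Big)-\frac{C_\beta}{\sqrt k}.
$$

Now $\tau^*\tau-\frac12\tau^2=\frac12\tau^{*2}-\frac12(\tau-\tau^*)^2$, and $(\tau-\tau^*)^2\le\beta^2(1+\tau^{*4})$. The expectation in parentheses is therefore at least $\mathbb E[\frac12\tau^{*2}\phi(U)]-C\beta^2$. By (19), the lower bound in (20) follows when $\beta$ is small enough.

### C. Converse

Fix a small $\beta>0$ and any code with $M$ codewords. For $|\tau|\le k^{\gamma/2}$, put $s=\tau/\sqrt k$. In this subsection, let $f=f_+$ if $\tau\ge0$ and $f=f_-$ otherwise. Define

$$
w_\tau(x,z)=\exp\big\{s(v(x,z)-f(t))-(\tfrac12+\beta)s^2f(t)^2\big\}.
$$

*Step 1: A bound for every reproduction letter.* Let $u=sf(t)$ and $\Upsilon=e^{sv}-1$. By (15), $|u|\le k^{-\gamma/2}$, so $e^{-u-(1/2+\beta)u^2}\le1-u-\beta u^2/2$. Therefore

$$
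w_\tau\le1+\Upsilon-u-\tfrac12\beta u^2+2|\Upsilon u|\le1+\Upsilon-u+2\Upsilon^2/\beta .
$$

Since $0\le v\le C(1+(t-z)^2)$, (6) gives $\mathbb E_z[\Upsilon]\le s\mathsf Kh(z)+Cs^2$ and $\mathbb E_z[\Upsilon^2]\le Cs^2$. Also $\mathbb E_z[u]=s\mathsf Kf(z)\ge s\mathsf Kh(z)$ by (14). Thus

$$
\mathbb E_z[w_\tau(X,z)]\le1+C_\beta s^2\quad\text{for all }z\in\mathbb R.\tag{22}
$$

*Step 2: A bound for every codeword.* Fix $z^k$. Let $\tilde P$ be the product of the probability measures proportional to $w_\tau(x,z_i)P_{z_i}(dx)$, and let $Y=\log(d\tilde P/dP_X^{\otimes k})$. By (22),

$$
Y\ge\imath+\sum_i\log w_\tau(x_i,z_i)-C_\beta\tau^2 .\tag{23}
$$

Up to a constant, the $i$th summand of $Y$ is $q(t)+\log w_\tau$, where $q(t)=\log\phi_D(t-z_i)-\log p(t)$. By (A2), $\log p(t)+t^2/(2(D+D_0))$ is convex. Hence $q''\le-1/D+1/(D+D_0)<0$. It follows that the preimage under $q$ of any interval of length 3 has Lebesgue measure at most a constant $C_2$.

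For $|t-z_i|\le C_2$ we have $|\log w_\tau|\le1$. So the summand avoids any given unit interval for all $t$ in a subset of $[z_i-C_2,z_i+C_2]$ of measure at least $C_2$. By (22), this subset has $\tilde P$-probability at least $C_2\phi_D(C_2)/(2e)$.

The Kolmogorov–Rogozin inequality now shows that $Y$ lies in any unit interval with $\tilde P$-probability at most $C/\sqrt k$. Summing over unit intervals gives, for every real $y$,

$$
\mathbb P[Y>y]=\int e^{-Y}1\{Y>y\}\,d\tilde P\le Ce^{-y}/\sqrt k .\tag{24}
$$

*Step 3: A bound for the selected codeword.* From now on, evaluate all quantities at $(X^k,Z^k)$. Put

$$
A=\max_\pm\Big|\frac1{\sqrt k}\sum_i(f_\pm(T_i)-V_1)\Big|,\qquad F=\max_\pm\frac1k\sum_if_\pm(T_i)^2 .
$$

Apply (23) and (24) with $\tau=j\beta$ and $y=\log M-\frac12L+j^2+y'$. Take a union bound over the $M$ codewords and the integers $j$ with $|j\beta|\le k^{\gamma/2}$. This gives a random variable $\Xi\ge0$ with $\mathbb P[\Xi>y']\le Ce^{-y'}$ such that $\tau B-\ell\le\Psi(|\tau|)$ at every grid point, where

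$$
\Psi(u)=\big[(\tfrac12+\beta)F+C_\beta\big]u^2+Au+\Xi .
$$

The term $j^2=\tau^2/\beta^2$ has been absorbed into $C_\beta\tau^2$. Since $\tau B-\ell$ is affine in $\tau$,

$$
\tau B-\ell\le\Psi(|\tau|+\beta)\quad\text{simultaneously for all }|\tau|\le k^{\gamma/3}.\tag{25}
$$

We also need to control third moments. Let

$$
\Sigma=\tfrac14\Big[\Big(D^{-1/2}\big(\textstyle\sum_i|t_i-z_i|^3\big)^{1/3}-(2k)^{1/3}\Big)^+\Big]^2 .
$$

Under $P_{z_1}\times\dots\times P_{z_k}$, Gaussian concentration shows that $\Sigma>u$ has probability at most $e^{-2u}$, so $e^\Sigma$ has mean at most 2. Summing over the codewords gives $\mathbb E[e^{\imath+\Sigma}]\le2M$. By Markov's inequality, $\Sigma\le\ell+L$ except with probability $2/\sqrt k$, and then

$$
\sum_i|T_i-Z_i|^3\le C\big(k+(\ell^+)^{3/2}\big).\tag{26}
$$

Let $\mathcal G$ be the event that (26) holds, $|U|\le L$, $\Xi\le L$, $A\le L^2$ and $F\le\mathcal E_++2$. By (15) and Bernstein's inequality, $\mathbb P[\mathcal G^c]=O(k^{-1/2})$. For $F$ we use that $f_\pm(T)^2$ is at most $k^{1-2\gamma}$ and has variance at most $k^{1-2\gamma}L^2$.

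*Step 4: The success probability.* Work on $\mathcal G$. Suppose first that $\ell>2s_kL$. The right side of (16) is then at most $-\ell/(2\lambda)$, and the equality in (16) gives $\sum_i(T_i-Z_i)^2\le C(k+\ell)$. By (26) and the Fuk–Nagaev inequality,

$$
\bar\pi\le C\frac{k+\ell^{3/2}}{\ell^3}+2\exp\Big(-\frac{c\ell^2}{k+\ell}\Big)=O(k^{-1/2}).
$$

Suppose instead that $\ell\le2s_kL$. Then the right side of (26) is $O(k)$. Taking $\tau=\pm k^{\gamma/3}$ in (25) gives $B=o(\sqrt k/L)$, so $\varrho=1+o(1/L)$. Now use (17), and apply (25) at $\tau=2\tau^*/(1+\varrho)$, for which $|\tau|\le|\tau^*|+\beta$. Since $\Psi(|\tau^*|+2\beta)=O(L^4)$, a Taylor expansion gives

$$
\bar\pi\le\Phi(U)+(1+\beta)\frac{\phi(U)}{s_k}\Psi(|\tau^*|+2\beta)+O(k^{-1/2}).
$$

This bound therefore holds in both cases. By (15), $\mathbb E[A]\le C(1+\sqrt{\mathcal E_+})\le\beta\mathcal E_++C_\beta$, and $\mathbb E[\Xi]\le C$. Taking expectations,

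$$
P_k(M)\le\mathbb E[\Phi(U)]+\frac{\mathcal E_+}{s_k}\Big(\mathbb E\big[\tfrac12\tau^{*2}\phi(U)\big]+C\beta\Big)+\frac{C_\beta}{\sqrt k}.
$$

By (19), the upper bound in (20) follows when $\beta$ is small enough. This completes the proof of Theorem 1. ∎

### D. Discussion of the Proof

In the model of [2], the conditional variance $v$ is an affine function of the surrogate distortion. The encoder then has no control over $B$ apart from its control over $\ell$. With signal-dependent noise the two separate. The codebook $p_\tau$ shifts $B$ by $\tau\mathcal E$ at a cost of $\tau^2\mathcal E/2$ nats, for a net gain of $\tau^{*2}\mathcal E/2$ at $\tau=\tau^*$. Because $\tau^*$ depends on the observed block, $\kappa$ is positive even at $\epsilon=\frac12$.

The converse replaces the codeword-dependent sum $\sum_iv(x_i,z_i)$ by $\sum_if_\pm(t_i)$, which the code cannot influence. If $h$ is a bounded function, $f_\pm=h$ serves this purpose. In general $h$ is only a distribution, and $\mathcal E_+$ is the variance needed to imitate it with the accuracy that matters at blocklength $k$. Since (14) holds for every real $z$, no restriction on the codewords is needed.

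The factor $k^{-1/2}$ behind the term $\frac12\log k$ is obtained by known methods. Inequality (24) is a variant of [10, Lemma 47], and Lemma 3 adds a variance constraint to ball estimates of the kind in [6], [17]. Averaging the covering error to avoid a $\log\log k$ loss is also done in [8], [9].

## V. Conclusion

Under (A1)–(A3), the third-order term of indirect quadratic lossy source coding is governed by the spectral energy (7) at the cutoff (9). This shows exactly when the finite-alphabet expansion (1) extends to these sources, and gives the leading constant of the $(\log k)^{3/2}$ term produced by a jump in the noise variance.

The proof uses tightness of the Shannon lower bound. It therefore does not cover bounded $\varphi(X)$, as considered in [2], and it does not address reconstruction of the observed source. Extending Theorem 1 in these directions, and to other distortion measures, is left for future work.

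## Appendix A: Auxiliary Results

We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the Gaussian Poincaré inequality in their standard forms [18]. We also use the following results.

**Lemma 4.** *Let $Y_1,\dots,Y_k$ be independent, with sum $Y$. In (i) and (ii), assume that they are centered, and put $\Sigma_j=\sum_i\mathbb E|Y_i|^j$. The constants $c,C$ are absolute.*

*(i) (Berry–Esseen [19, Ch. V]) $\sup_u|\mathbb P[Y\le u\sqrt{\Sigma_2}]-\Phi(u)|\le C\Sigma_3/\Sigma_2^{3/2}$.*

*(ii) (Fuk–Nagaev [20]) For $u>0$, $\mathbb P[|Y|\ge u]\le C\Sigma_3/u^3+2e^{-cu^2/\Sigma_2}$.*

*(iii) (Kolmogorov–Rogozin [19, Ch. III]) If each $Y_i$ lies in every unit interval with probability at most $1-a$, then $Y$ lies in every unit interval with probability at most $C/\sqrt{ak}$.*

**Lemma 5.** *Assume (A2) and (A3), and let $D<\nu_-^2<\sigma^2<\nu_+^2$. Then*

$$
c\,\phi_{\nu_-^2-D}\le p_\star\le C\phi_{\nu_+^2-D},\qquad c\,\phi_{\nu_-^2}\le p\le C\phi_{\nu_+^2},\tag{27}
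$$

$$
\mathbb E\Big[\exp\Big(\frac{c(t-Z^\star)^2}{1+t^2}\Big)\Big|T=t\Big]\le2,\qquad\mathrm{Var}[(t-Z^\star)^2|T=t]\ge c.\tag{28}
$$

*Also $|(p^{\pm1/2})^{(j)}(t)|\le C_j(1+|t|)^jp^{\pm1/2}(t)$ for every $j$.*

*Proof.* The density $p_\star$ is positive and continuous, so (A3) gives the first part of (27). Convolution gives the second.

Next, $\mathbb E[e^{\lambda(t-Z^\star)^2}|T=t]=(2\pi D)^{-1/2}/p(t)\le e^{C(1+t^2)}$. Jensen's inequality gives the first part of (28); compare [21]. The derivative bounds follow because $p^{(j)}/p$ is the conditional mean of a polynomial of degree $j$ in $t-Z^\star$.

Finally, write $Z^\star=Y+\sqrt{D_0}\,G$ with $G$ standard Gaussian and independent of $Y$. Given $(Y,T)$, the variable $Z^\star$ is Gaussian with variance $D_1=DD_0/(D+D_0)$. The variance in (28) is thus at least $2D_1^2$. ∎

## Appendix B: A Single Frequency under a Gaussian Law

For $\nu^2>D$, let $\omega_k(\nu)$ denote (9) with $\nu$ in place of $\sigma$. Write $E_\xi(t)=e^{i\xi t}$.

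**Lemma 6.** *Fix $\nu^2>D$ and $\delta\in(0,1)$. There is $\gamma>0$ such that the following hold for large $k$, with $\eta_\xi$, $\rho_\xi$ and $\chi_\xi$ depending continuously on $\xi$.*

*(i) For $|\xi|\le(1-\delta)\omega_k(\nu)$, there is $\eta_\xi$ with $\|\eta_\xi\|_\infty\le k^{1/2-\gamma}$ and*

$$
\mathsf K(\eta_\xi\phi_{\nu^2-D})=E_\xi\phi_{\nu^2}+\rho_\xi\sqrt{\phi_{\nu^2}},\qquad\sum_{j\le2}\|\rho_\xi^{(j)}\|_2\le k^{-\gamma}.
$$

*(ii) There is a real function $\Theta$, and for each $|\xi|\ge(1+\delta)\omega_k(\nu)$ a function $\chi_\xi$, such that*

$$
|\mathsf KE_\xi-\mathsf K\chi_\xi|\le\mathsf K\Theta\ \text{ on }\mathbb R,\qquad\int(\mathsf K\Theta)\,\phi_{\nu^2-D}\le k^{-1/2-\gamma}.
$$

*Both $\Theta$ and $\chi_\xi$ have supremum norm at most $k^{1/2-\gamma}$ and $L^2(\phi_{\nu^2})$ norm at most $k^{-\gamma}$.*

*Proof.* Notation introduced in this proof is local. By scaling, take $\nu=1$, so that $D<1$ and $\theta=\sqrt{D/(2-D)}$.

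Let $\psi_n$ be the orthonormal Hermite functions. We use these facts [22, Ch. 18]: $|\psi_n|\le1$; $\psi_n(y)>0$ for $y\ge\sqrt{2n+1}$;

$$
y\psi_n=\sqrt{\tfrac n2}\,\psi_{n-1}+\sqrt{\tfrac{n+1}2}\,\psi_{n+1},\qquad\psi_n'=\sqrt{\tfrac n2}\,\psi_{n-1}-\sqrt{\tfrac{n+1}2}\,\psi_{n+1};\tag{29}
$$

and Mehler's formula, valid for $|w|<1$,

$$
\sum_nw^n\psi_n(y)\psi_n(y')=\frac1{\sqrt{\pi(1-w^2)}}\exp\Big(-\frac{(1+w^2)(y^2+y'^2)-4wyy'}{2(1-w^2)}\Big).\tag{30}
$$

By (29) and the Cauchy–Schwarz inequality, $\|\psi_n\|_1\le C\sqrt{n+1}$.

*Diagonalization.* Put

$$
r=\sqrt{\frac{1-\theta}{1+\theta}},\qquad\alpha^2=2\theta,\qquad\beta^2=\frac{D(1-D)}\theta,\qquad\mu=\frac D\theta\in(0,1).
$$

Let $N$ be an even integer within distance 1 of $\theta\,\omega_k(1)^2$. Since $r=e^{-\operatorname{artanh}\theta}$, we have $r^N\asymp k^{-1/2}$. Comparing exponents with (30) shows that, for a constant $A_0>0$,

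$$
\frac{\phi_{1-D}(z)\phi_D(t-z)}{\sqrt{\phi(t)}}=A_0\sum_nr^n\psi_n(t/\alpha)\psi_n(z/\beta).
$$

The functions $e_n(t)=\psi_n(t/\alpha)/\sqrt{\alpha\phi(t)}$ form an orthonormal basis of $L^2(\phi)$. With $g_n(y)=\psi_n(y)e^{\mu y^2/2}$, it follows that

$$
\mathsf K\big(\psi_n(\cdot/\beta)\phi_{1-D}\big)=A_1r^ne_n\phi,\qquad\mathsf Ke_n(\beta y)=A_2r^ng_n(y),\tag{31}
$$

with constants $A_1,A_2>0$. The first identity says that $A_1r^ne_n(t)$ is the mean of $\psi_n(Z/\beta)$ for $Z\sim\mathcal N((1-D)t,D(1-D))$. Hence

$$
\|e_n\|_\infty\le Cr^{-n},\qquad\|e_n\|_1\le C\sqrt{n+1}\,r^{-n}.\tag{32}
$$

*Coefficients of $E_\xi$.* Expand $E_\xi=\sum_nc_ne_n$ in $L^2(\phi)$, so $|c_n|\le1$. Integrating (30) against $e^{-\theta(y^2+y'^2)/2+i\alpha\xi(y-y')}$ gives

$$
\sum_nw^n|c_n|^2=\frac{2\sqrt\theta\;e^{\theta\xi^2\Lambda(w)}}{\sqrt{(1+\theta)^2-(1-\theta)^2w^2}},\qquad\Lambda(w)=\frac{2(w-1)}{1+\theta+(1-\theta)w}.
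$$

The right side is analytic for $|w|<r^{-2}$, so the identity holds there. Note that $\Lambda(w)/\log w\to1$ as $w\to1$. Choosing $w$ slightly above or below 1, we get, for each fixed $\varepsilon>0$,

$$
|c_n|\le C_\varepsilon e^{-c_\varepsilon\max(n,\theta\xi^2)}\quad\text{whenever }|n-\theta\xi^2|\ge\varepsilon\theta\xi^2 .\tag{33}
$$

*Part (i).* Here $\theta\xi^2\le(1-\delta)N$. Put $N'=(1-\delta/2)N$ and

$$
\eta_\xi=A_1^{-1}\sum_{n\le N'}c_nr^{-n}\psi_n(\cdot/\beta).
$$

Then $\|\eta_\xi\|_\infty\le Cr^{-N'}\le Ck^{1/2-\delta/4}$. By (31), $\rho_\xi=-\alpha^{-1/2}\sum_{n>N'}c_n\psi_n(\cdot/\alpha)$. By (29) and (33), this function and its first two derivatives have $L^2$ norm at most $e^{-cN}$.

*Part (ii).* Here $\theta\xi^2\ge(1+\delta)N$, so (33) gives $|c_n|\le e^{-cN}$ for $n\le(1+\delta/2)N$. By (32), $\chi_\xi=\sum_{n\le N}c_ne_n$ has the required norms. With $b_n=A_2c_nr^n$, the error is

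$$
F(y)=\mathsf K(E_\xi-\chi_\xi)(\beta y)=\sum_{n>N}b_ng_n(y).
$$

The expansion holds pointwise because $\phi_D(\cdot-z)/\sqrt\phi\in L^2$. It may be differentiated termwise because $b_n$ decays geometrically. By (29),

$$
g_n'=(1+\mu)\sqrt{\tfrac n2}\,g_{n-1}-(1-\mu)\sqrt{\tfrac{n+1}2}\,g_{n+1}.
$$

The full series $\sum_{n\ge0}b_ng_n=e^{-D\xi^2/2}e^{i\beta\xi y}$ is annihilated by $d/dy-i\beta\xi$. So only boundary terms survive when this operator is applied to $F$:

$$
F'-i\beta\xi F=\sqrt{\tfrac{N+1}2}\,\big[(1+\mu)b_{N+1}g_N+(1-\mu)b_Ng_{N+1}\big].
$$

Also $\sum_{n\ge N}|b_n|\le r^Ne^{-cN}$, which bounds $|F(0)|$. Integrating the differential equation gives, with $c_1>0$ independent of $\xi$,

$$
|F(y)|\le r^Ne^{-c_1N}\Omega(y),\qquad\Omega(y)=1+\int_0^{|y|}(|g_N|+|g_{N+1}|).\tag{34}
$$

It remains to majorize $\Omega$ using indices at most $N+1$. Let $y_N=\sqrt{2N+3}$ and $\bar y=\min(|y|,y_N)$. Both $g_N$ and $g_{N+1}$ are positive beyond $y_N$, and $ug_N(u)+g_{N+1}(u)$ is odd. Therefore

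$$
\Omega(y)\le\int_0^y\big(ug_N(u)+g_{N+1}(u)\big)du+CNe^{\mu\bar y^2/2}.\tag{35}
$$

For the last term, use

$$
\varpi(u)=u\,\psi_{N/2}(u/\sqrt2)^2e^{\mu u^2/2}.
$$

This function is odd and is nonnegative for $u\ge0$. It is a linear combination of $g_0,\dots,g_{N+1}$ whose coefficients are $O(\sqrt N)$, by Parseval's identity and (29).

If $Y_n$ has density $\psi_n^2$, then (29) shows that the $2j$th moment of $Y_n/\sqrt{2n}$ tends to $4^{-j}\binom{2j}j$. Thus $Y_n/\sqrt{2n}$ converges to the arcsine law on $[-1,1]$. Consequently, for fixed $\varepsilon\in(0,\frac12)$, the integral of $\psi_{N/2}(u/\sqrt2)^2$ over any interval of length $\varepsilon y_N$ in $[0,y_N]$ is at least $c_\varepsilon$.

If $\bar y\ge2\varepsilon y_N$, apply this to $[\bar y-\varepsilon y_N,\bar y]$. Otherwise, use $\mu\bar y^2/2\le\varepsilon y_N^2$. In both cases,

$$
e^{\mu\bar y^2/2}\le C_\varepsilon e^{\varepsilon y_N^2}\Big(1+\int_0^y\varpi\Big).
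$$

Together with (35), this gives, for large $N$,

$$
\Omega(y)\le\Omega^*(y)=d_*+\sum_{n\le N+1}d_n\int_0^yg_n,\qquad|d_*|,|d_n|\le e^{3\varepsilon N}.
$$

Define $\Theta_0$ by $\Theta_0'=(\beta A_2)^{-1}\sum_nd_nr^{N-n}e_n$ and $\mathsf K\Theta_0(0)=r^Nd_*$. By (31), $\mathsf K\Theta_0(\beta y)=r^N\Omega^*(y)$.

If $Z\sim\phi_{1-D}$, then $\mathbb P[|Z/\beta|>u]\le e^{-\mu u^2/2}$, so $\mathbb E\int_0^{|Z/\beta|}|g_n|\le\|\psi_n\|_1$. Hence

$$
0\le\int\Theta_0\,\phi=\int(\mathsf K\Theta_0)\phi_{1-D}\le r^Ne^{4\varepsilon N}.
$$

The Gaussian Poincaré inequality then gives $\|\Theta_0\|_{L^2(\phi)}\le e^{4\varepsilon N}$. The oscillation of $\Theta_0$ is at most $\|\Theta_0'\|_1$, so (32) gives $\|\Theta_0\|_\infty\le r^{-N}e^{4\varepsilon N}$. Take $\varepsilon\le c_1/8$ and $\Theta=e^{-c_1N}\Theta_0$. By (34) and $r^N\asymp k^{-1/2}$, this function has all the stated properties. ∎

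## Appendix C: Proofs of Lemmas 1 and 2

Call a quantity *negligible* if it is $O(L^{-j})$ for every $j$. For $\omega\asymp\sqrt L$, define the real function

$$
H_\omega=\frac1{2\pi}\int_{-\omega}^\omega\hat H(\xi)E_\xi\,d\xi .
$$

By (7) and (8),

$$
\|H_\omega\|_2^2=\langle h,\sqrt p\,H_\omega\rangle=\mathcal E(\omega),\qquad\|H_\omega^{(j)}\|_\infty=O(L^{5/2})\quad(j\le2).\tag{36}
$$

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $\zeta(t)=\zeta_0(t/b)$ with $b=\sqrt{C_0\log L}$. By (27), we can choose $C_0$ so that

$$
\int_{|t|>b/2}(1+t^2)\sqrt{p(t)}\,dt\le L^{-10}.\tag{37}
$$

Let $m$ be either $\zeta/\sqrt p$ or $\zeta\sqrt p/\phi_{\nu^2}$, with $\nu$ fixed. By Lemma 5, $\|m^{(j)}\|_1\le C_jL^{C_3}$ with $C_3$ independent of $j$. Therefore

$$
|\hat m(\xi)|\le C_jL^{C_3}(1+|\xi|)^{-j}\quad\text{for every }j.\tag{38}
$$

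### A. Proof of Lemma 1

Let $\omega=(1-\delta)\omega_k$ and $\omega'=(1-\delta/2)\omega_k$. Choose $\nu<\sigma$ so close to $\sigma$ that $\omega'\le(1-\delta/4)\omega_k(\nu)$. Put $m=\zeta\sqrt p/\phi_{\nu^2}$ and $u=mH_\omega$. By (8) and (38), $\|\hat u\|_1\le L^{O(1)}$, and $\int_{|\xi|>\omega'}(1+\xi^2)|\hat u|$ is negligible.

Using Lemma 6(i) with $\delta/4$, define

$$
\eta_0=\frac{\phi_{\nu^2-D}}{p_\star}\,\mathrm{Re}\,\frac1{2\pi}\int_{-\omega'}^{\omega'}\hat u(\xi)\eta_\xi\,d\xi .
$$

By (27), $\|\eta_0\|_\infty\le k^{1/2-\gamma}L^{O(1)}$. The function $f_0(t)=\mathbb E[\eta_0(Z^\star)|T=t]$ satisfies

$$
f_0p=\mathsf K(\eta_0p_\star)=\zeta\sqrt p\,H_\omega+\rho\sqrt{\phi_{\nu^2}},
$$

where $\sum_{j\le2}\|\rho^{(j)}\|_2$ is negligible. Since $\phi_{\nu^2}\le Cp$, the norm $\|f_0\sqrt p-\zeta H_\omega\|_2$ is negligible as well. By (36) and (37),

$$
\mathbb E[f_0(T)^2]\le\mathcal E_-+o(1),\qquad\mathbb E[\mathsf Kh(Z^\star)\eta_0(Z^\star)]=\langle h,f_0p\rangle=\mathcal E_-+o(1).
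$$

If $\mathcal E$ is bounded, (13) for $f_0$ follows from the Cauchy–Schwarz inequality. Otherwise $H_\omega/\|H_\omega\|_2$ tends weakly to zero in $L^2$, because its Fourier transform tends to zero uniformly on bounded sets. Since $\zeta g\sqrt p\to g\sqrt p$ in $L^2$, (13) again holds for $f_0$.

Finally, $\mathbb E[\eta_0(Z^\star)]=\int\sqrt p\,H_\omega+o(1)=O(1)$, by (8) and the fact that $\sqrt p$ is a Schwartz function. Subtracting this constant from $\eta_0$ does not increase $\mathbb E[f_0(T)^2]$, and changes the other expectations by $O(1)$. The lemma follows after decreasing $\gamma$. ∎

### B. Proof of Lemma 2

Let $\omega=(1+\delta)\omega_k$, $\omega'=(1+\delta/2)\omega_k$ and $\bar\omega=2\sqrt{L/D}$. Since $\omega_k^2<L/D$, we have $\omega'<\bar\omega$. Choose $\nu>\sigma$ with $\omega'\ge(1+\delta/4)\omega_k(\nu)$. We treat $\zeta h$ and $(1-\zeta)h$ separately.

Put $m=\zeta/\sqrt p$ and $f_0=mH_\omega$. Then $\mathbb E[f_0(T)^2]\le\mathcal E_+$ and $\|f_0\|_\infty\le L^{O(1)}$. Let $u=\zeta h-f_0=m(H-H_\omega)$. By (8) and (38), $|\hat u(\xi)|\le L^{O(1)}(1+\xi^2)$, and $\hat u$ is uniformly negligible on $[-\omega',\omega']$.

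Using Lemma 6(ii) with $\delta/4$, define

$$
f_1=\mathrm{Re}\,\frac1{2\pi}\Big[\int_{|\xi|\le\omega'}\hat u(\xi)E_\xi\,d\xi+\int_{\omega'<|\xi|\le\bar\omega}\hat u(\xi)\chi_\xi\,d\xi\Big].
$$

By (27), $\|f_1\|_{L^2(p)}$ is negligible, and $\|f_1\|_\infty\le k^{1/2-\gamma}L^{O(1)}$. Frequencies above $\bar\omega$ contribute at most $1/k$ to $\mathsf Ku$, because $|\mathsf KE_\xi|=e^{-D\xi^2/2}$ and $e^{-D\bar\omega^2/2}=k^{-2}$. So, for some constant $C_4$,

$$
|\mathsf Ku-\mathsf Kf_1|\le L^{C_4}\mathsf K\Theta+1/k .
$$

Next write $(1-\zeta)h=g_0+g_1'+g_2''$, where the $g_j$ are uniformly bounded and vanish on $(-b,b)$. Let $f_2$ be obtained from $(1-\zeta)h$ by the Fourier multiplier $\zeta_0(\xi/\bar\omega)$. The corresponding kernel is a Schwartz function at scale $1/\bar\omega$. Hence $\|f_2\|_\infty=O(L)$, and $f_2$ is uniformly negligible on $[-b/2,b/2]$. By (37), $\|f_2\|_{L^2(p)}=O(L^{-4})$.

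Moreover, $\mathsf K((1-\zeta)h-f_2)=\sum_jg_j*q^{(j)}$, where $\hat q(\xi)=(1-\zeta_0(\xi/\bar\omega))e^{-D\xi^2/2}$. The inequality $\|g\|_1\le C(\|\hat g\|_2+\|(\hat g)'\|_2)$ gives $\|q^{(j)}\|_1\le k^{-2}L^{O(1)}$. This error is therefore also at most $1/k$.

Set

$$
f_\pm=f_0+f_1+f_2\pm(L^{C_4}\Theta+2/k).
$$

Then

$$
0\le\pm(\mathsf Kf_\pm-\mathsf Kh)\le2L^{C_4}\mathsf K\Theta+4/k,
$$

which proves (14). Integrate this against $p_\star\le C\phi_{\nu^2-D}$ and use (6) to get the bound on the mean in (15). The supremum bound holds after decreasing $\gamma$. Finally, $\|f_\pm\|_{L^2(p)}\le\sqrt{\mathcal E_+}+O(L^{-4})$ and $\sqrt{\mathcal E_+}=o(L)$, which gives the second-moment bound. ∎

## Appendix D: Proof of Lemma 3

For $|\vartheta|\le k^{-1/4}$, let $\Pi^\vartheta$ be the product probability measure proportional to $e^{\vartheta\ell}\,\Pi$. Its $i$th factor is $\Pi_{t_i}$ tilted by $e^{\vartheta\lambda(t_i-z)^2}$.

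The density of $\Pi_t$ with respect to $P_{Z^\star|T=t}$ lies in $[\frac12,2]$, and $|t_i|\le L$. So (28) and the Cauchy–Schwarz inequality bound the $j$th absolute moment of $t_i-z_i$ under $\Pi^\vartheta$ by $C_j(1+|t_i|)^j$. The variance of $(t_i-z_i)^2$ is at least $c$ at $\vartheta=0$, and its derivative in $\vartheta$ is $O(L^6)$. It therefore stays bounded below.

By typicality, under every $\Pi^\vartheta$ we have $ck\le\mathrm{Var}[\ell]\le Ck$ and $\mathrm{Var}[B]\le C$, and the sixth moments of the $t_i-z_i$ sum to at most $Ck$.

The mean of $\ell$ under $\Pi^\vartheta$ has derivative $\mathrm{Var}[\ell]$. It thus equals $u$ for some $|\vartheta|\le Cn_\tau/\sqrt k$, which we now fix. The mean of $B$ has derivative $\mathrm{Cov}[B,\ell]=O(\sqrt k)$, so it differs from $B_\tau$ by at most $Cn_\tau$. By the Berry–Esseen theorem, there is a constant $K_1$ such that

$$
\Pi^\vartheta[|\ell-u|\le K_1]\ge2/\sqrt k .
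$$

Split the indices into two halves. Call a half *bad* if its centered contribution to $B$ exceeds $K_2$ in absolute value, or if its contribution to $\sum_i|t_i-z_i|^3$ exceeds $K_2k$. For $K_2\ge1$, a half is bad with probability at most $C/K_2$.

Given the letters in that half, the Berry–Esseen theorem for the other half shows that $|\ell-u|\le K_1$ has probability at most $C(1+K_1)/\sqrt k$. Choose $K_2$ large. Then the event that $|\ell-u|\le K_1$ and neither half is bad has $\Pi^\vartheta$-probability at least $1/\sqrt k$. For large $C_1$, this event lies in $\mathcal B(u)$.

On this event, Jensen's inequality gives

$$
\frac{d\Pi}{d\Pi^\vartheta}\ge e^{-\vartheta(\ell-\sqrt k\,\mu_\tau)}\ge e^{-Cn_\tau^2},
$$

while

$$
\frac{dp_\tau^{\otimes k}}{d\Pi}=e^{-\imath-\ell_\tau}=\frac{\sqrt k}Me^{\ell-\ell_\tau}\ge\frac{\sqrt k}Me^{u-K_1-\ell_\tau}.
$$

Multiplying the three bounds proves the lemma. ∎

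## Appendix E: Proof of Theorem 2

Wiener's theorem [23, Ch. VI] states that every finite signed measure $\mu$ on $\mathbb R$ satisfies

$$
\int_{-\omega}^\omega|\hat\mu|^2=2\omega\sum_u\mu(\{u\})^2+o(\omega).
$$

Integration by parts then gives $\int_{-\omega}^\omega\xi^2|\hat\mu|^2=\frac23\omega^3\sum_u\mu(\{u\})^2+o(\omega^3)$.

(i) Take $\mu=\sqrt p\,a_2'$, whose atoms are $\sqrt{p(u_j)}\,J_j$. By (5), $H=4D^2\mu'+G_0+G_1'$ with $G_0,G_1\in L^2$. The last two terms have energy $O(\omega^2)$. Hence

$$
\mathcal E(\omega)=\frac{16D^4}{3\pi}\,\omega^3\sum_jp(u_j)J_j^2+o(\omega^3).
$$

Substitute this into (11), let $k\to\infty$, and then let $\delta\to0$.

(ii) Take $\mu=\sqrt p\,a_2''$. Then $H-4D^2\mu\in L^2$, so $\mathcal E(\omega)=\frac{16D^4}\pi\,\omega\sum_jp(u_j)J_j^2+o(\omega)$. Conclude as in (i).

(iii) Here $a_3=0$. Let $g$ be the Fourier transform of $\sqrt p$, which is a positive Gaussian function. Up to an $L^2$ term,

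$$
\hat H(\xi)=-2D^2\sum_{j\ge0}2^{j(2-\varkappa)}\big[g(\xi-2^j)+g(\xi+2^j)\big].
$$

Keeping only the largest $j$ with $2^j\le\omega$ gives $\mathcal E(\omega)\ge c\,\omega^{4-2\varkappa}$ for large $\omega$. For the matching upper bound, apply the triangle inequality to the terms with $2^j\le2\omega$. The remaining terms contribute $o(1)$ on $[-\omega,\omega]$. The claim now follows from (11). ∎
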